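# "No Triangle Unturned": Near-Tight Bounds for Monotone Subgraph Detection in the Congested Clique

Claude

*Autonomous unpublished manuscript*

> *Leave no stone unturned.*
>
> *(Proverb)*

**Abstract.** How long do $n$ fully connected nodes, exchanging messages of $O(\log n)$ bits, need to decide whether an $n$-vertex graph contains a fixed pattern $H$? We study this question for *monotone* algorithms, in which every message is a nondecreasing, but otherwise arbitrary, function of its sender's edges and of the messages it has received. Such algorithms may be randomized, compute without limit, and forward the results any number of times. We show that they need $\tilde\Theta(n^{1-2/d})$ rounds to detect a $d$-clique, so the partition algorithm of Dolev, Lenzen and Peled is nearly optimal among them. More generally, the monotone round complexity of detecting a colorful copy of any $H$ is $\tilde\Theta(n^{1-1/\kappa(H)})$. Here $\kappa(H)$ is the largest fractional vertex cover number of a minor of $H$ that is a triangle or is 3-connected, and $\kappa(H)=1$ for forests. The same holds for ordinary detection when $H$ is a core.

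We also determine, up to polylogarithmic factors, the monotone complexity of detecting cliques in graphs with $m$ edges, triangles in graphs of arboricity $A$, and cliques that are promised to occur at least $t$ times if at all. All lower bounds are for monotone algorithms only.

## 1 Introduction

Lower bounds for bandwidth-limited networks usually exhibit a small cut that much information has to cross. The congested clique has no such cut, since every two nodes share a link. Dolev, Lenzen and Peled [10] proposed subgraph detection as a problem that might be hard even there. They split the vertices into $n^{1/d}$ blocks and let each node inspect one $d$-tuple of blocks. This finds any $d$-vertex pattern in $O(n^{1-2/d}/\log n)$ rounds. They also gave faster algorithms for sparse graphs and for graphs with many triangles.

Their partition algorithm lists all copies, and for listing cliques it is optimal up to polylogarithmic factors [14, 16, 21]. Those lower bounds rest on the size of the output and say nothing about a one-bit answer. In fact, Drucker, Kuhn and Oshman [11] showed that superconstant lower bounds for such decision problems would give new circuit lower bounds. It is therefore natural to look for a broad class of algorithms within which the question can be settled. According to [7], Dolev et al. conjectured that deterministic algorithms with a fixed communication pattern need $\tilde\Omega(n^{1/3})$ rounds to detect a triangle. Censor-Hillel et al. [7] refuted this by distributing fast matrix multiplication, which takes $O(n^{0.158})$ rounds. The survey [5] describes the subsequent work.

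Fast matrix multiplication relies on cancellation. We show that the conjectured bound holds, for triangles and for all larger cliques, if one requires monotonicity in place of a fixed pattern. The monotone algorithms include the partition and sampling algorithms of [10] and matrix multiplication over the Boolean semiring. They also include algorithms that forward edges, or positive facts derived from edges, to randomly hashed destinations. They do not include algorithms that subtract or that act on the absence of edges, such as the arboricity algorithm of [10].

Our proof builds on the approximation method of Razborov [23] and Alon and Boppana [2], which uses sunflowers to bound the size of monotone circuits. Such bounds have been extended to real-valued gates of small fan-in [15, 22] and to large gates with short minterms or maxterms [17]. A recent treatment through lifting is [9]. These results do not apply directly here. A node acts as an arbitrary monotone gate with up to nearly $n^2$ inputs, and it can solve the clique problem for free on whatever it sees. We therefore bound what a node can *see*, through any chain of earlier computations. We show that each message, however it was computed, accounts for only polylogarithmically many edges.

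**Detailed Contributions.** In Section 3 we prove that monotone clique detection forces the structure of a listing algorithm. Suppose a monotone algorithm detects $K_d$ in the subgraphs of an arbitrary graph $\Gamma$, with $L$ messages per node. Then one can give each node $\tilde O(L)$ edges so that every $K_d$ of $\Gamma$ lies within the edges of a single node (Theorem 3.7). The same argument gives a lower bound of $\Omega(n^{1-2/d}/\log^{d+1}n)$ rounds.

We then determine the monotone exponent of every pattern $H$ in the colorful setting, where each vertex of $H$ has its own class of candidates. The exponent is $1-1/\kappa(H)$, and it depends only on the 3-connected pieces and the cycles of $H$ (Theorem 3.14). It is $1/3$ for cycles of any length and $2/3$ for $K_{3,s}$ with $s\ge3$. For ordinary detection we get the same exponent when $H$ is a core, and upper and lower bounds that may differ otherwise. For example, an odd wheel has treewidth 3, yet it is as hard for monotone algorithms as a clique with the same number of vertices.

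Section 4 treats sparse graphs. The monotone complexity is $\tilde\Theta(1+m/n^{1+2/d})$ for $K_d$ in graphs with $m$ edges. For triangles in graphs of arboricity or maximum degree $A$, it is $\tilde\Theta(1+A/n^{2/3})$. These upper bounds were known [8, 21], and the lower bounds are our contribution.

Section 5 gives the monotone complexity of distinguishing $K_d$-free graphs from graphs with at least $t$ copies, for all fixed $d$ and all $t$. For triangles it is $\tilde\Theta(1+n^{1/3}/t^{2/3})$. Thus the sampling bound of [10], shown there to be tight for one algorithm, is nearly tight for all monotone ones. Faster non-monotone algorithms are known for this case [6].

## 2 Model and Problem

There are $n$ nodes, identified with the vertices of an input graph $G=(V,E)$. Each node knows its incident edges. In each round it may send $O(\log n)$ bits to each other node. Local computation is free.

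The pattern $H$ is a fixed graph on $[d]=\{1,\dots,d\}$. *Detection* asks whether $H$ is a subgraph of $G$. In *colorful detection*, a partition $V_1,\dots,V_d$ of $V$ is known to all nodes, and we ask for vertices $v_a\in V_a$ with $v_av_b\in E$ whenever $ab\in E(H)$. Algorithms may err with probability $1/3$, and we count expected rounds. Constants may depend on $H$, and a tilde hides polylogarithmic factors.

**Definition 2.1.** A *monotone protocol* on $p$ nodes is a finite sequence of messages. Each message $w$ has a value $w(G)\in[0,\infty)$ on input $G$, and is of one of two kinds.

1. An *input message* has a receiver. Its value is the indicator of a fixed edge.
2. A *computed message* has a sender and a receiver. Its value is a coordinatewise nondecreasing function of the values of the earlier messages that its sender receives.

The last message is a computed message called the *verdict*, and the protocol accepts if its value is positive. The *load* of a node on $G$ is the number of messages of nonzero value that it sends or receives.

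A randomized monotone protocol is a distribution over monotone protocols. It *has load* $L\ge1$ if, on every no-instance, the expected maximum load of a node is at most $L$.

An algorithm is *monotone* if, for each outcome of its coins, it carries out a monotone protocol on the $n$ nodes. Node $v$ gets the input messages of the pairs containing $v$. Every nonzero computed message other than the verdict must occupy at least one bit on the links of its sender and of its receiver. The routing of messages and the sharing of coins are unrestricted. Hence

$$\text{a monotone algorithm with $R\ge1$ rounds has load } O(Rn\log n). \tag{1}$$

A message can be a single bit, a number compared by size, or a fact such as "$u$ and $v$ have a common neighbor" that is transmitted only when true. Our lower bounds concern load. They therefore hold even if numbers have unlimited precision, the names of facts are free, and the input messages are placed arbitrarily.

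Our algorithms use two routing results. Suppose each node sends and receives at most $n$ messages of $O(\log n)$ bits. Then all of them can be delivered in $O(1)$ rounds [20]. If sources and destinations are known in advance, two rounds suffice and no headers are needed [10]. So a fixed pattern with $L$ bits per node takes $O(\lceil L/(n\log n)\rceil)$ rounds.

**Definition 2.2.** The fractional vertex cover number $\tau^*(M)$ of a graph $M$ is the minimum of $\sum_a y_a$ over all $y\ge0$ with $y_a+y_b\ge1$ for every edge $ab$. Let $\kappa(H)$ be the maximum of $\tau^*(M)$ over the minors $M$ of $H$ that are $K_3$ or are 3-connected. For forests, let $\kappa(H)=1$.

Always $\kappa(H)\le d/2$ for $d\geq 2$, with equality for $K_d$.

## 3 Monotone Algorithms for General Graphs

We first describe the hard inputs, then prove a structure theorem for monotone protocols, and finally apply it to cliques and to arbitrary patterns.

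### 3.1 Hard inputs and sunflowers

Until Section 3.4, $H$ is connected, has $d\ge3$ vertices and has $h$ edges. A *host* is a graph $\Gamma$ on at most $n$ vertices, partitioned into classes $V_1,\dots,V_d$, with edges between $V_a$ and $V_b$ only if $ab\in E(H)$. Inputs are subgraphs of $\Gamma$.

A *copy* $X$ is a colorful copy of $H$ in $\Gamma$. We regard it both as a set of $d$ vertices and as an input with exactly $h$ edges. For $e\in E(H)$, let $X(e)$ be the corresponding edge of $X$, and let $X-e$ be the set of its other edges. A set $C\subseteq X$ is a *separator* if deleting the corresponding vertices disconnects $H$.

The copies are our yes-instances. The no-instances come from Tseitin's parity contradiction [24]. Each vertex $v\in V_a$ independently chooses a *label* $\sigma_v$, which assigns a bit to each edge of $H$ at $a$. The label is uniform subject to the sum of its bits being odd if $a=1$, and even otherwise. The graph $G_\sigma$ contains a host edge $uv$, corresponding to $e\in E(H)$, exactly when $\sigma_u(e)=\sigma_v(e)$.

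**Claim 3.1.** *$G_\sigma$ contains no copy.*

*Proof.* The bits in the $d$ labels of a copy have odd sum. If all its edges were present, these bits would come in equal pairs. ∎

However, $G_\sigma$ often contains all but one edge of a copy.

**Lemma 3.2.** *Let $X$ be a copy and $e\in E(H)$. Let $C\subseteq X$ be a possibly empty set that is not a separator and does not contain both ends of $X(e)$. Fix labels on $C$ for which the edges of $X$ inside $C$ are present. Conditioned on them, $X-e\subseteq G_\sigma$ with probability at least $2^{1-h}$.*

*Proof.* The labels on $X\setminus C$ are uniform on an affine space over $\mathbb F_2$. The event is a system of at most $h-1$ affine equations, so it suffices to find one solution.

Let $z\notin C$ be an end of $X(e)$, and take a spanning tree of $X\setminus C$ rooted at $z$. Give each edge that meets $C$ the bit prescribed by the labels on $C$. Give the remaining non-tree edges arbitrary bits. Working from the leaves, choose the bit on each vertex's parent edge so that its parity condition holds. Label every vertex of $X\setminus C$ by the bits on its edges. Only $z$ may have the wrong parity. If it does, flip $\sigma_z(e)$, which affects no edge other than $X(e)$. ∎

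A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *center*. Erdős and Rado [12] showed that any family of more than $d!\,r^d$ sets of size $d$ contains a sunflower with $r+1$ members. We use a weighted form of the usual sunflower kernel.

**Lemma 3.3.** *Let $\mathcal X$ be a family of $d$-sets with real weights, and let $r\ge2$. There is a subfamily $\mathcal R$ of size at most $d!\,r^d$ with the following property. For each $X\in\mathcal X\setminus\mathcal R$, some $r$ members of $\mathcal R$, each of weight at least that of $X$, form a sunflower whose center is contained in $X$.*

*Proof.* Scan $\mathcal X$ in order of nonincreasing weight. Add $X$ to $\mathcal R$ unless $\mathcal R$ already has such a sunflower. If $\mathcal R$ contained a sunflower with $r+1$ members, the last of them would not have been added. ∎

### 3.2 Footprints of messages

**Definition 3.4.** A *footprint* of a message $w$ is a family $\mathcal S_w$ of vertex sets of size at most $d$. The message *records* the host edges that lie inside a member of $\mathcal S_w$. Let $F_i$ be the set of edges recorded by the messages that node $i$ sends or receives. A copy $X$ is

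- *covered* if all its edges lie in a single $F_i$;
- *split* if $X\cap Y$ contains a separator for some member $Y$ of some footprint;
- *free* if it is neither covered nor split.

The idea is as follows. If $X$ is free, then each node fails to record some edge of $X$. Whenever $G_\sigma$ contains the other edges, it looks to that node at least as large as $X$ does. A message that responds to many free copies responds to a sunflower of them. Once the center is present, $G_\sigma$ almost surely contains one of these copies apart from its unrecorded edge. So only the centers need to be recorded.

**Theorem 3.5.** *Let $P$ be a deterministic monotone protocol on $p$ nodes. Suppose that it accepts $G_\sigma$ with probability less than $2^{-h}$, and that each node has expected load at most $L\ge1$ on $G_\sigma$. Then there are footprints such that:*

1. *for each node, the footprints of the messages it sends or receives have $O(L\log^d(npL))$ members in total;*
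2. *every copy accepted by $P$ is covered or split.*

*Proof.* Put $\delta=2^{-2h}/(pL)$ and $r=\lceil2^h\ln(n^d/\delta)\rceil$. We start with empty footprints and process the messages in order. The sets $F_i$ and the word "free" refer to the footprints chosen so far, so the family of free copies only shrinks.

Call $w$ *active* if, when its turn comes, $w(X)>0$ for some free copy $X$. We maintain a growing set $B$ of bad labelings, initially empty, and three invariants.

- **(a)** Let $\sigma\notin B$, let $u$ be a processed message, and let $X$ be free. If $G_\sigma$ contains all edges of $X$ recorded by $u$, then $u(G_\sigma)\ge u(X)$.
- **(b)** Every processed active message is nonzero on $G_\sigma$ with probability at least $2^{-h}$.
- **(c)** $\Pr[B]$ is at most $\delta$ times the number of processed active messages.

By (b) and the load bound, each node sends or receives at most $2^hL$ processed active messages. With (c), this gives $\Pr[B]\le2^hpL\delta=2^{-h}$. Once (a) holds for a message, it continues to hold. So it suffices to consider the next message $w$.

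*Inactive messages.* Leave $\mathcal S_w$ empty. Invariant (a) holds since $w(X)=0$ for all free $X$.

*Active input messages.* If $w$ indicates the edge $xy$, put $\mathcal S_w=\{\{x,y\}\}$. Then (a) is immediate. The edge $xy$ belongs to some copy $X$, and hence to $X-e$ for some $e$. Lemma 3.2 with $C=\emptyset$ gives (b).

*Active computed messages.* Let $i$ be the sender. For $e\in E(H)$, let $\mathcal X_e$ consist of the currently free copies $X$ with $w(X)>0$ and $X(e)\notin F_i$. We claim that

$$\sigma\notin B,\quad X\in\mathcal X_e,\quad X-e\subseteq G_\sigma\quad\Longrightarrow\quad w(G_\sigma)\ge w(X). \tag{2}$$

Indeed, no earlier message $u$ received by $i$ records $X(e)$. So (a) gives $u(G_\sigma)\ge u(X)$ for all these messages, and $w$ is a nondecreasing function of them.

Since $w$ is active and free copies are not covered, some $\mathcal X_e$ is nonempty. By (2) and Lemma 3.2,

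$$\Pr[w(G_\sigma)>0]\ge2^{1-h}-\Pr[B]\ge2^{-h},$$

which is (b).

Apply Lemma 3.3 to each $\mathcal X_e$, with weights $w(X)$, to obtain $\mathcal R_e$. Put $\mathcal S_w=\bigcup_e\mathcal R_e$. This family has at most $h\,d!\,r^d$ members.

To establish (a), let $X$ be a copy that is still free and has $w(X)>0$. Choose $e$ such that $X(e)$ is outside the *updated* set $F_i$. Then $X\in\mathcal X_e$. Also $X\notin\mathcal R_e$, since $w$ does not record $X(e)$. So there is a sunflower $Y_1,\dots,Y_r\in\mathcal R_e$ with center $C\subseteq X$ and with $w(Y_j)\ge w(X)$ for all $j$. From $C\subseteq X\cap Y_1$ we get three facts:

- $C$ is not a separator, because $X$ is not split.
- Every edge of $X$ inside $C$ is recorded by $w$.
- Consequently, $C$ does not contain both ends of $X(e)$.

Add to $B$ every labeling for which $G_\sigma$ contains the edges of $X$ inside $C$ but none of the sets $Y_j-e$. The vertex sets $Y_j\setminus C$ are disjoint, so the events $Y_j-e\subseteq G_\sigma$ are independent given the labels on $C$. By Lemma 3.2, the added labelings have probability at most $(1-2^{1-h})^r\le\delta/n^d$. We do this for at most $n^d$ copies $X$, so (c) is preserved.

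Now suppose that $\sigma$ is outside the updated $B$, and that $G_\sigma$ contains the edges of $X$ recorded by $w$. Then it contains those inside $C$, and hence some $Y_j-e$. By (2), $w(G_\sigma)\ge w(Y_j)\ge w(X)$. This proves (a).

*Conclusion.* Each node is incident to at most $2^hL$ active messages, and each of their footprints has $O(r^d)$ members. This is the first assertion.

For the second, suppose an accepted copy $X$ is free at the end. As $X$ is not covered, the verdict fails to record some edge $X(e)$. By (a), $P$ accepts $G_\sigma$ whenever $\sigma\notin B$ and $X-e\subseteq G_\sigma$. This has probability at least $2^{1-h}-2^{-h}=2^{-h}$, a contradiction. ∎

**Corollary 3.6.** *Suppose a randomized monotone protocol with $p$ nodes and load $L$ solves colorful detection of $H$ on the subgraphs of $\Gamma$. For every family $\mathcal X$ of copies, there are footprints that satisfy assertion 1 of Theorem 3.5 and make at least half of $\mathcal X$ covered or split.*

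*Proof.* The majority of $O(1)$ independent runs is a monotone protocol with load $O(L)$ and error at most $2^{-h-3}$. Apply Markov's inequality to its coins three times:

- With probability at most $1/8$, the acceptance probability on $G_\sigma$ is at least $2^{-h}$.
- With probability at most $1/8$, more than half of $\mathcal X$ is rejected.
- With probability at most $1/2$, the expected maximum load on $G_\sigma$ exceeds twice its mean.

Fix coins that avoid all three events, and apply Theorem 3.5. ∎

### 3.3 Triangles and $d$-cliques

A clique has no separator, so none of its copies is ever split.

**Theorem 3.7.** *Let $d\ge3$ and let $\Gamma$ be any $n$-vertex graph. Suppose a randomized monotone protocol with $p$ nodes and load $L$ detects $K_d$ on the subgraphs of $\Gamma$. Then there are $p$ sets of $O(L\log^{d+1}(npL))$ edges each, such that every $K_d$ of $\Gamma$ lies within one of them.*

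*Proof.* Consider the cliques that are not yet covered. By averaging, some partition into $d$ classes makes a $d!/d^d$ fraction of them colorful. Fix the edges inside the classes to be absent. Corollary 3.6 covers half of these colorful cliques, using $O(L\log^d(npL))$ edges per node. After $O(\log n)$ repetitions no clique remains. ∎

For round bounds we use the *complete host*, which has $N$ vertices in each class and all permitted edges. We also use Finner's inequality [13]. Let $v_1,\dots,v_d$ be independent, and let each event $A_e$ depend only on the variables indexed by $e$. If $x_e\ge0$ and $\sum_{e\ni a}x_e\le1$ for all $a$, then

$$\Pr\Big[\bigcap_eA_e\Big]\le\prod_e\Pr[A_e]^{x_e}.$$

By linear programming duality, the largest possible value of $\sum_{e\in E(H)}x_e$ is $\tau^*(H)$.

**Lemma 3.8.** *Suppose that $H$ is a clique, or that $H$ is 3-connected and $N=\Theta(n)$. Every randomized monotone protocol on $n$ nodes for colorful detection of $H$ on the complete host has load*

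$$L=\Omega\big(N^2\,n^{-1/\tau^*(H)}/\log^dn\big).$$

*Proof.* We may assume $L\le n^2$. Apply Corollary 3.6 to all copies. For some $\Lambda=O(L\log^dn)$, every $F_i$ has at most $\Lambda$ edges, and the footprints have at most $n\Lambda$ members in total. Let $X$ be a uniformly random copy.

Each edge of $X$ lies in a given $F_i$ with probability at most $\Lambda/N^2$. By Finner's inequality, $X$ is covered with probability at most $n(\Lambda/N^2)^{\tau^*(H)}$.

If $H$ is a clique, $X$ is not split. If $H$ is 3-connected, a split copy shares three vertices with a member of a footprint. This has probability $O(n\Lambda/N^3)$.

One of these two probabilities is at least $1/4$. The first case gives $\Lambda=\Omega(N^2n^{-1/\tau^*(H)})$. The second can occur only when $N=\Theta(n)$, and gives $\Lambda=\Omega(n^2)$. ∎

Taking $N=\lfloor n/d\rfloor$ and using (1), we obtain the following.

**Corollary 3.9.** *For every fixed $d\ge3$, monotone detection of $K_d$ needs $\Omega(n^{1-2/d}/\log^{d+1}n)$ rounds.*

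**Remark 3.10.** Given the Boolean square of the adjacency matrix, triangles can be detected monotonically in one more round. So monotone Boolean matrix multiplication needs $\tilde\Omega(n^{1/3})$ rounds, which matches the semiring algorithm of [7]. The optimality statement in [7] concerns ways of distributing a given sequential algorithm. Here the nodes may compute any monotone functions.

### 3.4 Generalization to arbitrary patterns

From now on $H$ is any fixed graph.

**Lemma 3.11.** *If $H$ contains a cycle and $N=\Theta(n)$, then every randomized monotone protocol on $n$ nodes for colorful detection of $H$ on the complete host has load $\Omega(n^{2-1/\kappa(H)}/\log^dn)$.*

*Proof.* Let $M$ be a minor that attains $\kappa(H)$. Represent its vertices by disjoint connected branch sets in $H$. Given an instance for $M$, identify every class with $[N]$ and build an instance for $H$ in the standard way:

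- For each edge of $H$ inside a branch set, use the identity matching.
- For each edge of $M$, choose one edge of $H$ between the two branch sets, and place the corresponding bipartite graph of the given instance there.
- For every other edge of $H$, use the complete bipartite graph.

A copy of $H$ must use a single index on each branch set. So the new instance has a copy exactly when the given one does. Each of its input bits is a constant or an input bit of the given instance. Substitution therefore yields a monotone protocol for $M$ with no larger load, and Lemma 3.8 applies. ∎

The matching algorithm uses a simple form of Tutte's decomposition [25].

**Claim 3.12.** *A connected graph $H$ with at least one edge has a tree of* pieces, *which are graphs on subsets of $V(H)$, such that:*

1. *every piece is a minor of $H$, and is $K_2$, $K_3$ or 3-connected;*
2. *every edge of $H$ is an edge of some piece;*
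3. *the pieces containing any given vertex form a subtree;*
4. *adjacent pieces intersect in one vertex or in an edge of both.*

*Proof.* We use induction on the number of vertices. If $H$ is $K_2$, $K_3$ or 3-connected, one piece suffices. Otherwise take a smallest separator $C$, so $|C|\in\{1,2\}$. Let $U_1$ be a component of $H-C$, and let $U_2$ be the union of the others. Let $H_j$ be $H[U_j\cup C]$ with $C$ made into a clique.

Both graphs are connected and have fewer vertices than $H$. Both are minors of $H$. This is clear if $|C|=1$. If $|C|=2$, minimality implies that each component of $H-C$ has neighbors at both vertices of $C$, so contracting a component on the other side creates the edge on $C$.

Decompose $H_1$ and $H_2$. Join the two trees at pieces that contain the vertex or edge $C$. ∎

*PiecePartition* processes this tree from the leaves. Within a piece it uses the partition of [10] with unequal numbers of blocks, as in the parallel join algorithms of [1, 4]. A *table* has one bit for each vertex of a class, or for each pair of vertices from two classes. The bit of $u$, or the row of $u$, is stored at node $u$.

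> **Algorithm 1: PiecePartition, for one piece $M$.**
>
> 1. The *constraints* of $M$ are the adjacency tables of the edges of $H$ in $M$ and the tables computed by the children of $M$.
> 2. Let $y$ be an optimal fractional vertex cover of $M$, of value $\tau$. For $a\in V(M)$, split $V_a$ evenly into $\lfloor n^{y_a/\tau}\rfloor$ blocks. A *box* is a choice of one block for each $a$. Assign the at most $n$ boxes to distinct nodes.
> 3. Send each such node the entries of the constraints that lie in its box.
> 4. Let $C$ be the intersection of $M$ with its parent. For each choice of vertices for $C$ in its box, the node computes whether this choice extends, inside the box, to one that satisfies all constraints.
> 5. Send these bits to the nodes that store the table for $C$, which take their OR. At the root, $C=\emptyset$ and node 1 stores the single resulting bit.

**Lemma 3.13.** *PiecePartition is a deterministic monotone algorithm for colorful detection of $H$ that takes $O(\lceil n^{1-1/\kappa(H)}/\log n\rceil)$ rounds.*

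*Proof.* The components of $H$ can be treated separately, and isolated vertices are trivial. So assume Claim 3.12 applies. By induction, the table of a piece says which choices for $C$ extend to all pieces of its subtree. The extensions for different children are compatible by property 3. By property 2, the bit at the root is the answer. Only AND and OR are used, so the algorithm is monotone.

For each piece, $1\le\tau\le\kappa(H)$. By property 4, every table involved belongs to a vertex or an edge of $M$. For an edge $ab$, a box contains

$$O\big(n^{2-(y_a+y_b)/\tau}\big)=O(n^{2-1/\tau})$$

entries. Each entry lies in at most $n^{1-1/\tau}$ boxes, so the owner of a row exchanges at most $n^{2-1/\tau}$ bits. A vertex table costs $O(n)$ bits per node. There are $O(1)$ pieces and the pattern is fixed, so the routing scheme of [10] gives the bound. ∎

Lemmas 3.11 and 3.13, together with (1), give the classification.

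**Theorem 3.14.** *For every fixed $d$-vertex graph $H$, the monotone round complexity of colorful detection of $H$ is*

$$\Omega\big(n^{1-1/\kappa(H)}/\log^{d+1}n\big)\qquad\text{and}\qquad O\big(\lceil n^{1-1/\kappa(H)}/\log n\rceil\big).$$

*The upper bound is deterministic, and the lower bound also holds for randomized algorithms.*

A graph is a *core* if every homomorphism from it to itself is an automorphism. Every $H$ has a homomorphism onto a subgraph $H_0$ that is a core. Cliques, odd cycles and odd wheels are cores.

**Corollary 3.15.** *The randomized monotone round complexity of ordinary detection of $H$ is $\tilde\Omega(n^{1-1/\kappa(H_0)})$ and $O(n^{1-1/\kappa(H)})$. If $H$ is a core, it is $\tilde\Theta(n^{1-1/\kappa(H)})$.*

*Proof.* For the upper bound use color coding [3]. A random partition makes a given copy colorful with probability at least $d^{-d}$, so $O(1)$ repetitions suffice.

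For the lower bound, take a subgraph $G$ of the complete host for $H_0$, with $N=\lfloor n/d^2\rfloor$. Replace each vertex by $d$ nonadjacent twins, and pad with isolated vertices to obtain an $n$-vertex graph $G'$. A colorful copy of $H_0$ in $G$ gives a copy of $H$ in $G'$. Conversely, a copy of $H$ in $G'$ gives a homomorphism $f:H_0\to G$. Following $f$ by the class map $G\to H_0$ gives an automorphism $\phi$ of $H_0$, and $f\circ\phi^{-1}$ is a colorful copy. Now apply Lemma 3.11. If $H_0$ is a forest there is nothing to prove. ∎

## 4 Finding cliques in sparse graphs

### 4.1 Few edges

The following running time is known for listing [8, 21]. We include the random relay argument of [21] to show that it is attained monotonically.

**Lemma 4.1.** *In graphs with at most $m$ edges, a randomized monotone algorithm detects $K_d$ in $\tilde O(1+m/n^{1+2/d})$ rounds.*

*Proof.* Let $q=\lfloor n^{1/d}\rfloor$. Place each vertex in one of $q$ blocks at random, and assign the $d$-tuples of blocks to distinct nodes. Independently of the input, give every pair of vertices a random relay. Each present edge is sent to its relay. The relay forwards it to the $O(q^{d-2})$ nodes whose tuples have the blocks of its ends in two distinct positions. We accept if some node receives a clique. This is correct and monotone.

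By Chernoff bounds, the following hold with probability at least $1-n^{-10}$:

- Every relay gets $O(m/n+\log n)$ edges.
- Every vertex $v$ has $O(\deg(v)/q+\log n)$ neighbors in each block.
- The degrees in each block sum to $O(m/q+n\log n)$.

Then any two blocks, equal or not, span $O(m/q^2+n\log n)$ edges. Each node thus sends and receives $O(m/n^{2/d}+n\log n)$ edges, and we route them using [20]. The failure event contributes negligibly to the expected time. ∎

**Theorem 4.2.** *For fixed $d\ge3$ and $n\le m\le n^2$, the randomized monotone round complexity of detecting $K_d$ in graphs with at most $m$ edges is $\tilde\Theta(1+m/n^{1+2/d})$.*

*Proof.* The complete host with $N=\lfloor\sqrt m/d\rfloor$ has at most $m$ edges. Combine Lemma 3.8, (1) and Lemma 4.1. ∎

### 4.2 Bounded degree and arboricity

A small complete host is too weak here. We use the fact that Theorem 3.7 holds for every graph.

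**Lemma 4.3.** *Let $n$ be large, $n^{2/3}\le A\le n$ and $\alpha=A/(2n)$. There is an $n$-vertex graph $\Gamma$ of maximum degree at most $A$ with $\Omega(A^3)$ triangles, in which any $\Lambda$ edges form $O((\alpha\Lambda)^{3/2}+\Lambda\log n)$ triangles.*

*Proof.* Include each edge independently with probability $\alpha$. The bounds on the degrees and on the number of triangles hold with probability $1-o(1)$, by the inequalities of Chernoff and Chebyshev.

A binomial variable $Z$ satisfies $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\,\mathbb EZ$. A union bound therefore shows that, with probability $1-o(1)$, every set of $u$ vertices spans at most

$$3\alpha u^2+3u\log_2n \tag{3}$$

edges. Fix a graph with all these properties.

Let $F$ be a subgraph with $\Lambda$ edges and degeneracy $k\ge1$. It has a subgraph of minimum degree $k$ on some $u\le2\Lambda/k$ vertices. By (3), $k\le6\alpha u+6\log_2n$, and so $k=O(\sqrt{\alpha\Lambda}+\log n)$.

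Order the vertices so that each $v$ has $k_v\le k$ later neighbors in $F$. Count each triangle at its first vertex, and apply (3) to the later neighbors of that vertex. The number of triangles in $F$ is at most

$$\sum_v\big(3\alpha k_v^2+3k_v\log_2n\big)\le3\Lambda(\alpha k+\log_2n).\qquad∎$$

**Theorem 4.4.** *For $2\le A\le n$, the randomized monotone round complexity of triangle detection is $\tilde\Theta(1+A/n^{2/3})$, both in graphs of maximum degree at most $A$ and in graphs of arboricity at most $A$.*

*Proof.* Such graphs have at most $An$ edges, so Lemma 4.1 gives the upper bound.

For the lower bound we may assume $A\ge n^{2/3}$ and load $L\le n^2$. All subgraphs of the graph in Lemma 4.3 have degree, and hence arboricity, at most $A$. By Theorem 3.7, its triangles are covered by $n$ sets of $\Lambda=\tilde O(L)$ edges. Thus

$$n\big((\alpha\Lambda)^{3/2}+\Lambda\log n\big)=\Omega(A^3).$$

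Either $\Lambda=\Omega(An^{1/3})$ or $\Lambda=\Omega(A^3/(n\log n))$. Since $A^2\ge n^{4/3}$, both cases give $L=\tilde\Omega(An^{1/3})$. Now use (1). ∎

## 5 Graphs with many copies

Fix $d\ge3$ and let $1\le t\le\binom nd$. The input is promised to be $K_d$-free or to contain at least $t$ copies of $K_d$. Define

$$t_k=\max\{1,\,t/n^{d-k}\},\qquad \rho=\max_{3\le k\le d}\ \frac{n^{1-2/k}}{t_k^{2/k}}.$$

For triangles, $\rho=n^{1/3}/t^{2/3}$. The $k$-th term corresponds to graphs in which $d-k$ vertices of a clique are easy to find and the other $k$ are hidden.

### 5.1 The algorithm

We use the sampling procedure of [10] with a suitable sample size.

> **Algorithm 2: CliqueSample, at node $i$.**
>
> 1. Choose a uniformly random set $C_i$ of $s=\lceil\sqrt{n(1+\rho)}\,\rceil$ vertices, and announce it to its members.
> 2. Receive the edges inside $C_i$ from these members.
> 3. Report a clique if these edges contain one.

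The sets do not depend on the input, so the algorithm is monotone. It never reports a clique falsely.

### 5.2 Round complexity

We use the Kruskal–Katona theorem [18, 19] in the following form. Order the $d$-subsets of $[n]$ lexicographically, so that $X$ precedes $Y$ if the least element of their symmetric difference is in $X$. Let $s\ge d$. Among families of $d$-sets of a given size, an initial segment of this order minimizes the number of $s$-sets that contain a member of the family.

**Lemma 5.1.** *CliqueSample takes $O(1+\rho)$ rounds in expectation. If there are at least $t$ copies of $K_d$, it finds one with probability $\Omega(1)$.*

*Proof.* Since $s\ge\sqrt n$, a Chernoff bound shows that every vertex lies in $O(s)$ samples, except with probability $e^{-\Omega(\sqrt n)}$. Each node then handles $O(s^2)$ messages, which takes $O(1+\rho)$ rounds by [20].

Put $x=s/n$. The choice of $s$ gives

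$$n\,x^k\,t_k\ge1\qquad\text{for }0\le k\le d. \tag{4}$$

For $k\ge3$ this follows from $x^2\ge\rho/n$, and for $k\le2$ from $x^2\ge1/n$.

Choose $k\in[d]$ with $n^{d-k}\le t<n^{d-k+1}$. Then $t_{k-1}=1$ and $t_k=t/n^{d-k}$. Put $g=\lceil t_k/2\rceil$, so $g\le t_k$ and $g\le\lceil n/2\rceil$. The $d$-sets that contain $[k-1]$ and meet $\{k,\dots,k+g-1\}$ form an initial segment of size at most $gn^{d-k}\le t$.

By Kruskal–Katona, $C_i$ is at least as likely to contain a clique as it is to contain $[k-1]$ and meet $\{k,\dots,k+g-1\}$. It contains $[k-1]$ with probability $\Omega(x^{k-1})$. Given this, it misses the other set with probability at most $e^{-gx/2}$. So node $i$ succeeds with probability

$$\Omega\big(\min\{x^{k-1},\,gx^k\}\big)=\Omega(1/n),$$

by (4) for $k-1$ and for $k$. The $n$ samples are independent, and the lemma follows. ∎

### 5.3 Tightness among monotone algorithms

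**Theorem 5.2.** *The randomized monotone round complexity of distinguishing $K_d$-free graphs from graphs with at least $t$ copies of $K_d$ is $\tilde\Theta(1+\rho)$.*

*Proof.* For the upper bound, repeat CliqueSample a constant number of times.

For the lower bound, assume $\rho\ge1$, and let $k$ attain the maximum in the definition of $\rho$. Put

$$b=\Big\lceil\big(t/\lfloor n/d\rfloor^{d-k}\big)^{1/k}\Big\rceil=\Theta(t_k^{1/k}),\qquad N=\lfloor n/(db)\rfloor.$$

As $\rho\ge1$, we have $b=O(\sqrt n)$ and hence $N=\Theta(n/b)$.

Take a $k$-partite graph $G$ with classes of size $N$, and replace each vertex by $b$ nonadjacent twins. Add $d-k$ further classes of size $\lfloor n/d\rfloor$, each completely joined to all other classes. Pad with isolated vertices to reach $n$ vertices.

If $G$ is $K_k$-free, the result is $K_d$-free. Otherwise it has at least $b^k\lfloor n/d\rfloor^{d-k}\ge t$ copies of $K_d$. Each of its input bits is a constant or an input bit of $G$. So a monotone algorithm for the promise problem gives a monotone protocol on $n$ nodes for $K_k$ on the complete host. By Lemma 3.8, its load is

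$$\tilde\Omega(N^2n^{-2/k})=\tilde\Omega(n\rho).$$

The bound on the number of rounds follows from (1). ∎
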